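\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{indentfirst}

\title{Short Closed Extremals of Nearly Homogeneous\\ Optimal Control Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\EL}{\mathcal{E}}
\DeclareMathOperator{\im}{Im}

\begin{document}

\maketitle

\begin{abstract}
Torres deduced from his version of Noether's theorem that a homogeneous
sub-Riemannian problem has a first integral of the form $G(x,\psi)-2Ht$.
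We show that homogeneity cannot be weakened to homogeneity up to any finite
order, even if $G$ is allowed to be an arbitrary, locally defined function.
The counterexamples are polynomial left-invariant problems on nilpotent Lie
groups. Through every point they have simple closed normal geodesics whose
lengths are dense in $(0,\infty)$. This gives a positive answer to a question of
Le Donne and Paddeu on the existence of arbitrarily short geodesic loops. The first
example has a distribution of step two on a group of nilpotency class three,
and neither number can be lowered. For smooth problems with three states and
two controls we find the exact threshold: along normal extremals the first
integral survives near all points of step at most three, which includes the
Martinet case, and it can fail at step four.
\end{abstract}

\section{Introduction}

Noether's theorem turns each symmetry of an optimal control problem into a
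quantity that is preserved along the Pontryagin extremals. Torres
\cite[Theorem~5.1]{Torres} proved it under the hypothesis of quasi-invariance,
that is, of invariance up to first-order terms in the parameters. As an
application he obtained a conservation law for all homogeneous problems
\cite[Proposition~6.1]{Torres}. For the Martinet flat problem
\begin{equation*}
\int_a^b \left(u_1^2+u_2^2\right)dt \longrightarrow \min\,,\qquad
\dot x_1=u_1\,,\quad \dot x_2=u_2\,,\quad \dot x_3=\tfrac12 x_2^2u_1\,,
\end{equation*}
it states that $\psi_1x_1+\psi_2x_2+3\psi_3x_3-2Ht$ is constant.

Every bracket-generating sub-Riemannian problem is homogeneous up to
higher-order terms in suitable local coordinates \cite{Bellaiche}. Since
higher-order terms in the parameter are harmless, one may ask whether
higher-order terms in the state are harmless too, at the price of replacing
$\psi_1x_1+\psi_2x_2+3\psi_3x_3$ by a more complicated function $G(x,\psi)$.
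In Riemannian geometry this is so.

The question has a geometric side. A first integral $G-2Ht$ forbids closed
normal extremals. Bravo-Doddoli \cite{Bravo} showed that jet spaces have no
periodic geodesics. Le Donne and Paddeu \cite{LDP} used dilations to prove that
nonconstant normal geodesics of a Carnot group leave every compact set and never
form loops. Their work, which is the closest to ours, starts from the question of
whether a sub-Riemannian manifold can have arbitrarily short geodesic loops.
On compact manifolds, existence theorems for closed geodesics are due to Lerario
and Mondino \cite{LM} and to Colin de Verdi\`ere \cite{CdV}, and length spectra
were computed for certain compact Lie groups in \cite{DKPSV,KV}.

Here we construct, for every $N$, a left-invariant problem on a nilpotent Lie
group which is homogeneous up to order $N$, and in which the lengths of the simple
closed normal geodesics through each point are dense in $(0,\infty)$
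(Theorem~\ref{t:main}). These geodesics are not abnormal. No first integral
$G-2Ht$ exists on any open set. For $N=0$ the distribution has step two and the group has
class three, and a quotient gives a compact analytic manifold with a dense length
spectrum (Corollary~\ref{c:compact}).

We also locate the boundary of the phenomenon. Along normal extremals, the first
integral survives locally if only the quadratic cost is perturbed, and globally for
left-invariant problems on simply connected groups of class two
(Theorem~\ref{t:persist}). With three states and two controls it survives locally
up to step three, while at step four a smooth perturbation vanishing to infinite
order can destroy it (Proposition~\ref{p:three}).

\section{The Maximum Principle}

Throughout, $(P)$ denotes a sub-Riemannian problem
\begin{equation*}
\int_a^b L(x,u)\,dt\longrightarrow\min\,,\qquad L(x,u)=g(x)u\cdot u\,,\qquad
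\dot x=\varphi(x,u)=\sum_{i=1}^m u_if_i(x)\,,
\end{equation*}
with $x\in\R^n$ and $u\in\R^m$. The data are $C^\infty$, the matrix $g$ is
symmetric and positive definite, and the vector fields $f_i$ are pointwise
independent and bracket generating. The \emph{step} at a point is the least
integer $j$ such that the brackets of length at most $j$ span $\R^n$ there. For a
left-invariant problem on a nilpotent group, the step can be smaller than the
nilpotency \emph{class} of the group.

Let $H=\psi_0L+\psi\cdot\varphi$. An \emph{extremal} \cite{PMP} is a solution of
$\dot x=\partial H/\partial\psi$, $\dot\psi=-\partial H/\partial x$, with
$\psi_0\le0$ constant and $(\psi_0,\psi)\ne0$, along which $u(t)$ maximizes $H$.
It is \emph{abnormal} if $\psi_0=0$. Otherwise it is \emph{normal}, and we take
$\psi_0=-\frac12$. In the normal case the maximality condition gives
\begin{equation*}
(g(x)u)_i=\psi\cdot f_i(x)\,,\qquad \psi\cdot\varphi=L\,,\qquad
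H=\tfrac12L=:h(x,\psi)\,.
\end{equation*}
The normal extremals are the orbits of the Hamiltonian flow of $h$.

\begin{definition}
A \emph{normal geodesic} is the trajectory $x(\cdot)$ of a normal extremal with
$h>0$. It is \emph{closed} if the extremal $(x(\cdot),\psi(\cdot))$ can be chosen
periodic, and its \emph{length} is then $\int\sqrt L\,dt$ over the least period.
A closed normal geodesic is \emph{simple} if it is an embedded circle traversed
once, and \emph{strictly normal} if it is not the trajectory of an abnormal
extremal.
\end{definition}

Short arcs of normal geodesics are minimizers \cite{Montgomery}. We shall use the
familiar description of extremals as motions of a charged particle
(see again \cite{Montgomery}).

\begin{lemma}\label{l:EL}
Let $x=(w,y)$, $L=|u|^2$, $\dot w=u$ and $\dot y=\Theta(w,u)$, with $\Theta$
linear in $u$. A smooth trajectory belongs to an extremal with multiplier
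$\psi_0\in\{-\frac12,0\}$ if and only if there is a constant covector $\psi_y$,
nonzero when $\psi_0=0$, such that $w(\cdot)$ solves the Euler--Lagrange
equations of
\begin{equation*}
\Lambda(w,u)=-\psi_0|u|^2-\psi_y\cdot\Theta(w,u)\,.
\end{equation*}
In that case $\psi=(\partial\Lambda/\partial u,\psi_y)$.
\end{lemma}

\begin{proof}
The Hamiltonian $H=\psi_w\cdot u-\Lambda$ is concave in $u$, so the maximality
condition means that $\psi_w=\partial\Lambda/\partial u$. The adjoint system is
$\dot\psi_y=0$, $\dot\psi_w=\partial\Lambda/\partial w$. If $\psi_0$ and $\psi_y$
vanish, then so does $\psi_w$.
\end{proof}

\section{The Dilation Law Definition}

Given positive integer weights $\beta_1,\ldots,\beta_n$, put
$\delta_\lambda x=(\lambda^{\beta_1}x_1,\ldots,\lambda^{\beta_n}x_n)$.

\begin{definition}
The control system is \emph{homogeneous} if
$\varphi_j(\delta_\lambda x,u)=\lambda^{\beta_j-1}\varphi_j(x,u)$ for all $j$ and
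all $\lambda>0$. It is \emph{homogeneous up to order $N$} if there is a
homogeneous bracket-generating system $\hat\varphi$ such that, locally uniformly
in $(x,u)$,
\begin{equation*}
\varphi_j(\delta_\lambda x,u)=\lambda^{\beta_j-1}
\left(\hat\varphi_j(x,u)+o(\lambda^N)\right)\quad\text{as }\lambda\to0\,.
\end{equation*}
\end{definition}

If the system is homogeneous and $g$ is constant, then
\cite[Proposition~6.1]{Torres}, with weight $2$ for the time and $-1$ for the
controls, gives the first integral
\begin{equation}\label{e:torres}
\sum_{j=1}^n\beta_j\psi_jx_j-2Ht\,.
\end{equation}
The next definition retains only the way in which \eqref{e:torres} depends on time.

\begin{definition}
A \emph{dilation law} for $(P)$ on an open set $U\subseteq\R^n$ is a function
$G(x,\psi)-2Ht$ which is constant along every normal extremal with $h>0$ whose
trajectory lies in $U$. Here $G$ is any real function on
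$\{(x,\psi):x\in U,\ h>0\}$. The law is \emph{smooth} if $G$ is.
\end{definition}

\begin{remark}\label{r:obstruction}
If $U$ contains a closed normal geodesic, there is no dilation law on $U$.
Indeed, after one period $G$ returns to its initial value and $2Ht$ does not.
By \cite[Theorem~5.1]{Torres}, this also excludes quasi-invariance under any family
with $\partial T/\partial s|_{s=0}=\alpha t$, $\alpha\ne0$, whose generators
$\partial X/\partial s|_{s=0}$ and $\partial F/\partial s|_{s=0}$ do not depend
explicitly on $t$.
\end{remark}

\section{The Persistence Theorem}

We begin with three situations in which exact homogeneity is not needed. They
show where a counterexample cannot be found.

\begin{theorem}\label{t:persist}
Problem $(P)$ has a smooth dilation law in each of the following cases:
\begin{description}
\item[(i)] near the origin, if the control system is homogeneous and $g$ is
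arbitrary;
\item[(ii)] near every point of step at most three, if $n=3$ and $m=2$;
\item[(iii)] on the whole space, if $(P)$ is left-invariant on a simply connected
nilpotent Lie group of class at most two.
\end{description}
\end{theorem}

\begin{proof}
For a vector field $E$ put $D=\psi\cdot E(x)$. Along a normal extremal the
Hamiltonian system gives
\begin{equation}\label{e:virial}
\dot D=\sum_{i=1}^m u_i\,\psi\cdot[f_i,E]+\frac12\frac{\partial L}{\partial x}\cdot E\,,
\qquad [f,E]=\frac{\partial E}{\partial x}f-\frac{\partial f}{\partial x}E\,.
\end{equation}
We use $D$ as an escape function, in the standard way. Suppose that the flow of
$h$ is complete and that $\dot D\ge h$. Then each orbit with $h>0$ crosses
$\{D=0\}$ exactly once, and transversally. The signed time $\tau(x,\psi)$ elapsed
since the crossing is smooth by the implicit function theorem, and $\dot\tau=1$.
Thus $G=2h\tau$ defines a smooth dilation law.

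(i) Take $E=\sum\beta_jx_j\partial_j$. Homogeneity gives $[f_i,E]=f_i$, so the
sum in \eqref{e:virial} equals $L$. Let $\chi$ be a smooth function with compact
support, equal to $1$ near the origin, and replace $g$ by
\begin{equation*}
g_\rho=g(0)+(\chi\circ\delta_{1/\rho})\,(g-g(0))\,.
\end{equation*}
This does not change the problem near the origin. The functions
$E(\chi\circ\delta_{1/\rho})=(E\chi)\circ\delta_{1/\rho}$ are bounded
independently of $\rho$, while $g-g(0)$ and $Eg$ vanish at $0$. Hence
$g_\rho\to g(0)$ and $Eg_\rho\to0$ uniformly on $\R^n$ as $\rho\to0$. For small
$\rho$ the matrix $g_\rho$ is uniformly positive definite, and \eqref{e:virial}
gives $\dot D\ge L/2=h$.

It remains to check completeness. The control is bounded because $h$ is constant.
Each $\varphi_j$ is a polynomial in $u$ and in the variables of weight less than
$\beta_j$, so $x$ stays bounded on bounded time intervals. The same then holds for
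$\psi$, which solves an affine equation with bounded coefficients.

(ii) The theorems of Darboux and Martinet \cite{Martinet} say the following.
Near a point of step two, respectively three, a rank two distribution on $\R^3$ is
spanned in suitable smooth coordinates, centred at the point, by $\partial_2$ and
$\partial_1+x_2\partial_3$, respectively by $\partial_2$ and
$\partial_1+\frac12x_2^2\partial_3$. These frames are homogeneous, with weights
$(1,1,2)$ and $(1,1,3)$. A change of frame alters $g$ and leaves $h$ unchanged,
so (i) applies.

(iii) Let $\Delta\subseteq\mathfrak g$ be the span of the $f_i$ in the Lie
algebra, and let $V$ be the orthogonal complement of
$\Delta\cap[\mathfrak g,\mathfrak g]$ in $\Delta$. Since $\Delta$ generates
$\mathfrak g$, we have $\mathfrak g=V\oplus[\mathfrak g,\mathfrak g]$. The map
equal to $1$ on $V$ and to $2$ on $[\mathfrak g,\mathfrak g]$ is a derivation.
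Let $E$ generate the corresponding group of automorphisms. In an orthonormal frame
adapted to the splitting of $\Delta$, each $[f_i,E]$ is $f_i$ or $2f_i$, whence
$\dot D\ge|u|^2=2h$. Trajectories of a left-invariant system with bounded controls
exist for all time, and completeness follows as before.
\end{proof}

\begin{remark}\label{r:riem}
Near a point of step one we can use the frame $f_i=\partial_i$. So case (i)
contains all Riemannian problems.
\end{remark}

\section{Closed Extremals and the Loss of the Conservation Law}

When the control system is perturbed, \eqref{e:virial} acquires error terms that
are small in $x$ but linear in $\psi$. As $h$ does not bound $\psi$, these terms
can cancel the main one. The next theorem shows that this happens at every scale.

\begin{theorem}\label{t:main}
For every integer $k\ge2$ there is a problem $(P_k)$, with $n=14k-8$, $m=10$,
$L=|u|^2$ and polynomial vector fields $f_i$ with integer coefficients, such that:
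\begin{description}
\item[(i)] the $f_i$ are left-invariant for a nilpotent Lie group structure on
$\R^n$; for $k=2$ the group has class three and the step is two;
\item[(ii)] the control system is homogeneous up to order $k-2$;
\item[(iii)] through every point pass simple, closed, strictly normal geodesics
whose lengths form a dense subset of $(0,\infty)$;
\item[(iv)] there is no dilation law on any nonempty open set.
\end{description}
\end{theorem}

\begin{remark}
By Theorem~\ref{t:persist}(iii) and Remark~\ref{r:riem}, the class and the step of
$(P_2)$ are the least for which (iv) can hold. We do not claim that its dimension,
$20$, is minimal.
\end{remark}

\begin{corollary}\label{c:compact}
There is a compact, real-analytic, locally homogeneous sub-Riemannian manifold of
step two on which the lengths of the contractible, non-iterated, closed normal
geodesics are dense in $(0,\infty)$.
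\end{corollary}

We now define $(P_k)$. Put $\kappa=2k-3$. For $w,u\in\CC^5=\R^{10}$ let
\begin{equation*}
A_j=\im(\bar w_ju_j)\,,\qquad
B=\im\left(\bar w_2w_1^{k-1}u_1\right),\qquad
C=\im\left(w_3\bar w_4w_1^{\kappa-1}u_1\right),
\end{equation*}
and
\begin{equation*}
\theta_1=A_3-A_1\,,\quad\theta_2=A_4-A_1\,,\quad
\theta_3=A_2-kB\,,\quad\theta_4=A_5+B-C\,.
\end{equation*}
Let $\mathcal M$ be the set of the $7k-11$ monomials
\begin{equation}\label{e:monomials}
\begin{gathered}
\bar w_2w_1^{j-1}\ \ (1\le j<k)\,,\qquad
w_3\bar w_4w_1^{j-1}\ \ (1\le j<\kappa)\,,\\
w_3w_1^{j-1}\ \ (1\le j\le\kappa)\,,\qquad
\bar w_4w_1^{j-1}\ \ (1\le j\le\kappa)\,.
\end{gathered}
\end{equation}
These are the proper divisors of $\bar w_2w_1^{k-1}$ and of
$w_3\bar w_4w_1^{\kappa-1}$, except for the powers $1,w_1,w_1^2,\ldots$
The state is $x=(w,z,\zeta)\in\CC^5\times\R^4\times\CC^{\mathcal M}$, and the
control system is
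\begin{equation}\label{e:system}
\begin{cases}
\dot w=u\,,\\
\dot z_i=\theta_i(w,u) & (i=1,\ldots,4)\,,\\
\dot\zeta_M=M(w)\,u_1 & (M\in\mathcal M)\,.
\end{cases}
\end{equation}

\begin{example}[$n=20$, $m=10$]
For $k=2$ we have $\kappa=1$, $B=\im(\bar w_2w_1u_1)$, $C=\im(w_3\bar w_4u_1)$ and
$\mathcal M=\{\bar w_2,w_3,\bar w_4\}$.
\end{example}

\begin{remark}
The plan is to move $w_1,w_2$ slowly and $w_3,w_4$ rapidly around circles. The
equations $\theta_i=0$ then determine the four radii. As $B$ and $C$ scale
differently, they also fix the overall size of the loop, which is small when the
ratio of the frequencies is small. A loop that is a nondegenerate solution of the
constraints within a symmetry class is critical there, and hence should be
critical among all loops. This is the idea of Palais's principle of symmetric
criticality \cite{Palais}, although we shall verify the equations directly. The
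variables $\zeta_M$ serve only to make the problem left-invariant, and $w_5$ only
to give $z_4$ weight two.
\end{remark}

\begin{proof} \emph{(Theorem~\ref{t:main})}
Write $y=(z,\zeta)$, so that \eqref{e:system} reads $\dot w=u$,
$\dot y=\Theta(w,u)$. We identify functions of $(w,u)$ that are linear in $u$ with
one-forms on $\R^{10}$. A covector $\psi_y$ corresponds bijectively to a pair
$(\mu,Q)$, with $\mu\in\R^4$ and $Q$ in the complex span of $\mathcal M$, through
\begin{equation}\label{e:K}
K:=\psi_y\cdot\Theta=\sum_{i=1}^4\mu_i\theta_i+\im(Qu_1)\,.
\end{equation}
All the monomials that occur in $Q$, $B$ and $C$ are holomorphic in the complex
coordinates
\begin{equation}\label{e:coords}
w_1,\ \bar w_2,\ w_3,\ \bar w_4,\ w_5\,.
\end{equation}

\medskip
\emph{Step 1: the brackets.}
Let $e_1,\ldots,e_{10}$ be the standard basis of $\R^{10}$. Then
$[f_i,f_j]=d\Theta(e_i,e_j)\cdot\partial_y$, and a further bracket with one of the
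$f_i$ differentiates the coefficients in the direction $e_i$. Since these are
polynomials, the $f_i$ generate a nilpotent Lie algebra. Moreover, if $\psi_y$
annihilates all brackets of length at least two at one point, then $dK\equiv0$.

Suppose that $dK\equiv0$. The only term of $dK$ containing $d\bar w_j\wedge dw_j$
comes from $dA_j=-\ii\,d\bar w_j\wedge dw_j$. Taking $j=3,4,2,5$ we get $\mu=0$.
Thus $\im(dQ\wedge dw_1)=0$. The form $dQ\wedge dw_1$ has type $(2,0)$ in the
coordinates \eqref{e:coords}, so it vanishes, and $Q$ depends on $w_1$ alone. By
\eqref{e:monomials}, $Q=0$. Hence \eqref{e:system} is bracket generating. The same
argument applies to the system $\hat\varphi$ obtained by deleting $B$ and $C$.

Let $k=2$. Then $dB$ and $dC$ are nonzero forms with linear coefficients, while
the other terms of $d\Theta$ are constant. So some bracket of length three is a
nonzero vector field, and all brackets of length four vanish. If $dK$ vanishes at
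$w=0$, then the corresponding form for $\hat\varphi$ vanishes identically, and
$\psi_y=0$. Therefore the step at the origin is two.

\medskip
\emph{Step 2: the group law.}
Under a translation $w\mapsto w+v$, the form $A_j$ changes by an exact form. The
forms $B$, $C$ and $M\,dw_1$ change by combinations of the real and imaginary
parts of exact forms $w_1^j\,dw_1$ and of forms $M'\,dw_1$, where
$M'\in\mathcal M$ has lower degree. Consequently
\begin{equation*}
\Theta(w+v,u)=R(v)\,\Theta(w,u)+\frac{\partial F}{\partial w}(v,w)\,u\,,
\end{equation*}
where $R$ and $F$ are polynomial, $R(v)$ is a unipotent matrix, and $F(v,0)=0$.
For $x=(v,\eta)$, the diffeomorphism
\begin{equation*}
\Phi_x(w,y)=\left(w+v,\ \eta+R(v)y+F(v,w)\right)
\end{equation*}
preserves each $f_i$ and sends $0$ to $x$. A diffeomorphism that preserves the
$f_i$ commutes with their flows, so by Chow's theorem it is determined by the
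image of $0$. It follows that the maps $\Phi_x$ form a group, and that
$x\cdot x'=\Phi_x(x')$ is a Lie group law on $\R^n$. The $f_i$ are left-invariant,
and by Step~1 they generate the Lie algebra. This proves (i).

\medskip
\emph{Step 3: homogeneity.}
Give weight $1$ to $w$, weight $2$ to $z$, and weight $1+\deg M$ to $\zeta_M$.
Then $\hat\varphi$ is homogeneous. The deleted terms $B$ and $C$ have degrees $k$
and $2k-2\ge k$ in $w$, and they occur in equations whose homogeneous part has
degree one. The relative error is $O(\lambda^{k-1})$, which proves (ii).

\medskip
\emph{Step 4: closed trajectories.}
Let $p,q$ be coprime positive integers with $q\ge\kappa p$, and put
\begin{equation*}
(\omega_1,\omega_2,\omega_3,\omega_4)=(p,\ kp,\ q,\ q+\kappa p)\,.
\end{equation*}
For $r\in(0,\infty)^4$ consider the $2\pi$-periodic curve
\begin{equation}\label{e:circles}
w_j(t)=r_j\ee^{\ii\omega_jt}\quad(j=1,\ldots,4)\,,\qquad w_5(t)=0\,.
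\end{equation}
Along it, $Mu_1$ is a constant multiple of $\ee^{\ii\omega t}$. For the four
families in \eqref{e:monomials} the frequency $\omega$ equals $(j-k)p$,
$(j-\kappa)p$, $q+jp$ and $(j-\kappa)p-q$, respectively. These are nonzero
integers, so
\begin{equation}\label{e:mean}
\int_0^{2\pi}Mu_1\,dt=0\quad\text{for all }M\in\mathcal M\text{ and all }r\,.
\end{equation}
The other functions are constant along \eqref{e:circles}:
\begin{equation*}
A_j=\omega_jr_j^2\quad(j\le4)\,,\qquad A_5=0\,,\qquad
B=p\,r_1^kr_2\,,\qquad C=p\,r_1^\kappa r_3r_4\,.
\end{equation*}
Denote by $\vartheta_i(r)$ the resulting constant value of $\theta_i$. We choose
\begin{equation}\label{e:radii}
s=\frac{p}{\sqrt{q(q+\kappa p)}}\,,\qquad
r=\left(s,\ s^k,\ s\sqrt{\frac pq},\ s\sqrt{\frac{p}{q+\kappa p}}\right).
\end{equation}
Then $r_3r_4=s^3$. Since $\kappa+3=2k$, we obtain
\begin{equation*}
A_1=A_3=A_4=ps^2\,,\qquad B=C=ps^{2k}\,,\qquad A_2=kps^{2k}\,.
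\end{equation*}
Thus all the $\vartheta_i(r)$ vanish. Together with \eqref{e:mean}, this shows
that the curve lifts to a $2\pi$-periodic trajectory $\gamma_{p,q}$ of
\eqref{e:system}. It is simple, because $(w_1,w_3)$ is injective on
$\R/2\pi\mathbb Z$ when $p$ and $q$ are coprime.

At the point \eqref{e:radii}, the matrix with entries
$r_j\,\partial\vartheta_i/\partial r_j$ is
\begin{equation*}
\operatorname{diag}\left(2ps^2,\,2ps^2,\,kps^{2k},\,ps^{2k}\right)
\begin{pmatrix}
-1&0&1&0\\ -1&0&0&1\\ -k&1&0&0\\ k-\kappa&1&-1&-1
\end{pmatrix}.
\end{equation*}
A vector annihilated by the first three rows is a multiple of $(1,k,1,1)$. On this
vector the last row of the second factor takes the value $2k-\kappa-2=1$. Hence
\begin{equation}\label{e:jac}
\det\left(\partial\vartheta_i/\partial r_j\right)\ne0\,.
\end{equation}

\medskip
\emph{Step 5: $\gamma_{p,q}$ is a closed normal geodesic.}
The Euler--Lagrange equations of a real function $S(w,u)$ are $\EL_j(S)=0$,
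$j=1,\ldots,5$, where
\begin{equation*}
\EL_j(S)=2\left(\frac{\partial S}{\partial\bar w_j}
-\frac{d}{dt}\frac{\partial S}{\partial\bar u_j}\right).
\end{equation*}
For the functions $\frac12|u|^2$, $A_j$, $B$ and $C$, the expressions that do not
vanish identically are
\begin{gather*}
\EL_j\left(\tfrac12|u|^2\right)=-\ddot w_j\,,\qquad \EL_j(A_j)=-2\ii\,u_j\,,\\
\EL_1(B)=-\ii\,\bar w_1^{k-1}u_2\,,\qquad \EL_2(B)=-\ii\,w_1^{k-1}u_1\,,\\
\EL_1(C)=-\ii\,\bar w_1^{\kappa-1}\frac{d}{dt}(\bar w_3w_4)\,,\\
\EL_3(C)=\ii\,w_4\bar w_1^{\kappa-1}\bar u_1\,,\qquad
\EL_4(C)=-\ii\,w_3w_1^{\kappa-1}u_1\,.
\end{gather*}
On the curve \eqref{e:circles} all the expressions with $j=5$ vanish, and for
$j\le4$ substitution gives
\begin{equation}\label{e:reduction}
\EL_j\left(\tfrac12|u|^2\right)=\omega_j^2r_j\,\ee^{\ii\omega_jt}\,,\qquad
\EL_j(\theta_i)=\frac{\partial\vartheta_i}{\partial r_j}\,\ee^{\ii\omega_jt}\,.
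\end{equation}
Take $Q=0$ in \eqref{e:K}. The Euler--Lagrange equations of $\frac12|u|^2-K$
reduce to the linear system
\begin{equation*}
\sum_{i=1}^4\mu_i\frac{\partial\vartheta_i}{\partial r_j}=\omega_j^2r_j
\qquad(j=1,\ldots,4)\,,
\end{equation*}
which has a solution $\mu$ by \eqref{e:jac}. By Lemma~\ref{l:EL}, $\gamma_{p,q}$
is the trajectory of a normal extremal. The extremal is periodic, since $\psi_y$
is constant and $\psi_w$ is a function of $(w,u)$.

\medskip
\emph{Step 6: $\gamma_{p,q}$ is not abnormal.}
Suppose that $w(\cdot)$ solves the Euler--Lagrange equations of a function $K$ of
the form \eqref{e:K}. By Lemma~\ref{l:EL} we must show that $\psi_y=0$. The curve
is a critical point of $\int_0^{2\pi}K\,dt$ among periodic curves, and in
particular within the family \eqref{e:circles}. On this family the integral equals
$2\pi\sum\mu_i\vartheta_i(r)$, by \eqref{e:mean}. So \eqref{e:jac} gives $\mu=0$.
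Now write
\begin{equation*}
Q=\bar w_2Q_2(w_1)+w_3\bar w_4Q_{34}(w_1)+w_3Q_3(w_1)+\bar w_4Q_4(w_1)\,.
\end{equation*}
As $u_1\ne0$, the equations $\EL_2(K)=\EL_4(K)=\EL_3(K)=0$ say that
\begin{equation*}
Q_2=0\,,\qquad w_3Q_{34}+Q_4=0\,,\qquad \bar w_4Q_{34}+Q_3=0
\end{equation*}
along the curve. The frequencies present in $w_3Q_{34}$ are at least $q$, and
those present in $Q_4$ are at most $(\kappa-1)p<q$. Thus $Q_2$, $Q_{34}$, $Q_4$,
and then $Q_3$, vanish on the circle $|w_1|=s$. Hence $Q=0$.

\medskip
\emph{Step 7: the lengths.}
The length $\ell_{p,q}$ of $\gamma_{p,q}$ satisfies
\begin{equation*}
\frac{\ell_{p,q}^2}{4\pi^2}=\sum_{j=1}^4\omega_j^2r_j^2
=ps^2\left(2q+(\kappa+1)p\right)+k^2p^2s^{2k}\,.
\end{equation*}
With $\varepsilon=p/q$ we have $s^2=\varepsilon^2/(1+\kappa\varepsilon)$, and
therefore
\begin{equation}\label{e:length}
\ell_{p,q}^2=8\pi^2\,\frac{p^3}{q}\left(1+O(\varepsilon)\right),
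\end{equation}
where the implied constant depends only on $k$. Fix $\ell>0$. For a large prime
$p$, let $q$ be one of the integers $\lfloor8\pi^2p^3/\ell^2\rfloor$ and
$\lfloor8\pi^2p^3/\ell^2\rfloor+1$ that is not divisible by $p$. As $p\to\infty$
we have $\varepsilon\to0$, so that $q\ge\kappa p$ eventually, and
$\ell_{p,q}\to\ell$ by \eqref{e:length}. Left translations carry $\gamma_{p,q}$
through any given point, and (iii) follows.

Finally, a sufficiently short trajectory through a point of an open set stays in
that set. So (iv) follows from (iii) and Remark~\ref{r:obstruction}.
\end{proof}

\begin{proof} \emph{(Corollary~\ref{c:compact})}
The fields $f_i$ of $(P_2)$ have integer coefficients, so the rational span of
these fields and their iterated brackets is a rational form of the Lie algebra.
By Malcev's theorem \cite[Theorem~2.12]{Raghunathan}, a simply connected nilpotent
group whose Lie algebra has a rational form contains a discrete cocompact subgroup
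$\Gamma$. The $f_i$ descend to the quotient by the left action of $\Gamma$. The
curves $\gamma_{p,q}$ project to contractible closed normal geodesics of the same
lengths. These are not iterates, because their controls have least period $2\pi$.
\end{proof}

\section{Illustrative Examples}

If left-invariance is not required, much smaller examples exist. The following
proposition shows that Theorem~\ref{t:persist}(ii) is sharp. Thus, for three
states and two controls, the step of the Martinet problem is the last one at which
the dilation law always persists.

\begin{proposition}\label{p:three}
There is a smooth problem $(P)$ with $n=3$, $m=2$ and $L=|u|^2$, of step four at
the origin and homogeneous up to every order, which has closed normal geodesics
shrinking to the origin, with lengths tending to zero. It has no dilation law on
any neighbourhood of the origin.
\end{proposition}

\begin{proof}
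Let $\sigma(z)=\ee^{-1/z^2}\sin^2(1/z)$, with $\sigma(0)=0$. On $\CC\times\R$
consider the system
\begin{equation*}
\dot w=u\,,\qquad \dot z=\left(|w|^2-\sigma(z)\right)\im(\bar wu)\,.
\end{equation*}
If $\sigma$ is replaced by $0$, the system is homogeneous with weights $(1,1,4)$,
and $[f_1,f_2]=4|w|^2\partial_z$. Since $\sigma$ vanishes to infinite order at $0$,
our system is homogeneous up to every order and has step four at the origin. It is
bracket generating everywhere, because the fields $f_1$, $f_2$, $[f_1,f_2]$ have
determinant $4|w|^2-2\sigma(z)$. Its derivative in the horizontal radial direction
is nonzero for $w\ne0$, and its second derivative along $f_1$ is $8$ at $w=0$.

Let $z_j$ be a maximum point of $\sigma$ on $[1/((j+1)\pi),1/(j\pi)]$, $j\ge1$.
Then $\sigma'(z_j)=0$, and the numbers $\rho_j=\sqrt{\sigma(z_j)}$ are positive
and tend to zero. Put
\begin{equation*}
w=\rho_j\ee^{\ii t}\,,\qquad z=z_j\,,\qquad \psi_w=u=\dot w\,,\qquad
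\psi_z=\frac{1}{2\rho_j^2}\,.
\end{equation*}
The factor $|w|^2-\sigma(z)$ vanishes on this curve. Hence the control system and
the maximality condition hold. The adjoint system becomes
\begin{equation*}
\dot\psi_w=-2\psi_z\im(\bar wu)\,w=-w\,,\qquad
\dot\psi_z=\psi_z\,\sigma'(z)\im(\bar wu)=0\,,
\end{equation*}
and it holds as well. We have found a closed normal geodesic of length
$2\pi\rho_j$. The last assertion follows from Remark~\ref{r:obstruction}.
\end{proof}

\begin{remark}
The function $\sigma$ is not analytic. We do not know whether an analytic problem
with $n=3$ and $m=2$ can have closed normal geodesics shrinking to a point.
\end{remark}

For polynomial data, six states are enough to produce a dense set of lengths.

\begin{example}[$n=6$, $m=4$]
On $\CC^2\times\R^2$ take $L=|u|^2$ and
\begin{equation*}
\begin{cases}
\dot w=u\,,\\
\dot z_1=\theta_1=A_2-A_1\,,\\
\dot z_2=\theta_2=|w_2|^4A_2-|w_1|^6A_1\,.
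\end{cases}
\end{equation*}
The polynomial forms $d\theta_1$ and $d\theta_2$ are linearly independent, so the
system is bracket generating, as in Step~1. For coprime positive integers $p<q$
put $w_1=r_1\ee^{\ii pt}$ and $w_2=r_2\ee^{\ii qt}$. Then
\begin{equation*}
\vartheta_1=qr_2^2-pr_1^2\,,\qquad \vartheta_2=qr_2^6-pr_1^8\,.
\end{equation*}
Both vanish at $r_1=\varepsilon$, $r_2=\varepsilon^{3/2}$, where
$\varepsilon=p/q$. There the matrix $(r_j\,\partial\vartheta_i/\partial r_j)$ has
rows $p\varepsilon^2(-2,2)$ and $p\varepsilon^8(-8,6)$, so it is invertible.
Since $\EL_j(|w_j|^{2\nu}A_j)=-2\ii(\nu+1)|w_j|^{2\nu}u_j$ for $\nu=0,1,\ldots$,
the identities \eqref{e:reduction} hold, and the argument of Step~5 applies.
Taking $z=0$ we obtain a simple closed normal geodesic of length
\begin{equation*}
2\pi\sqrt{\frac{p^3}{q}\,(1+\varepsilon)}\,,
\end{equation*}
which shrinks to the origin as $\varepsilon\to0$. As in Step~7, the lengths of the
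simple closed normal geodesics contained in any neighbourhood of the origin are
dense in $(0,\infty)$.

If the single term $|w_1|^6A_1$ is deleted, the system becomes homogeneous, with
weights $2$ and $6$ for $z_1$ and $z_2$. Torres's first integral \eqref{e:torres}
then shows that it has no closed normal geodesic at all.
\end{example}

\end{document}
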